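# A Characterization of the Attainable Instance-Dependent Regret Bounds in Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance-dependent guarantee for kernelized bandits assigns a regret budget $B(f)$ to each function $f$ in a ball of a reproducing kernel Hilbert space (RKHS). Shekhar and Javidi (2022) showed, by a perturbation argument, that the budgets of different instances can be incompatible. We prove that a two-prior form of their argument is the only obstruction. For every Hölder continuous kernel, a target $B\ge\sqrt n$ is attainable up to logarithmic factors if and only if it passes a static second-moment test. The result covers all targets whose sublevel sets are unions of polynomially many convex sets. These include zooming bounds, gap integrals, growth conditions and model selection among kernels. The same theorem holds for general compact convex function classes. It implies that finitely many guarantees are jointly attainable whenever every two of them are. For Matérn kernels, it gives the exact frontier of adaptation to unknown smoothness and growth, and a new regret exponent on the boundary of the RKHS ball.

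## 1 Introduction

We consider an agent that maximizes an unknown function $f:\mathcal X\to\mathbb R$ from $n$ sequential noisy evaluations $y_t=f(x_t)+\eta_t$. The function belongs to a known class $\mathcal F$. The main example is the ball $\mathcal H_K(M)$ of radius $M$ in the RKHS of a kernel $K$. With $f^*=\max f$ and $\Delta_f=f^*-f$, the expected regret of an algorithm $\mathcal A$ is

$$R_n(\mathcal A,f)=\mathbb E\sum_{t=1}^n\Delta_f(x_t).$$

Minimax theory describes the smallest constant that can bound $R_n(\mathcal A,\cdot)$. An instance-dependent theory should describe the *functions* that can bound it. This paper gives such a description.

Section 2 sets up the problem. Section 3 presents the lower bound, and Section 4 the matching upper bound and its consequences. The longer proofs are in the appendices.

### 1.1 Overview of Results

Shekhar and Javidi (2022) add small bumps to a given $f$. An algorithm with a good worst-case guarantee has to search for these bumps, and the search costs regret at $f$. They also give an algorithm whose regret is bounded by packing numbers of the near-optimal sets of $f$. Two issues remain.

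1. The bounds do not match, and it is unclear whether one should look for a better algorithm or for a different kind of lower bound.
2. Each new kernel, and each new form of guarantee, needs its own algorithm and analysis.

We therefore ask: *given a target $B:\mathcal F\to[\sqrt n,\infty]$, is there one algorithm with regret about $B(f)$ at every $f$?*

**Main Result 1.** *Let $K$ be Hölder continuous on $[0,1]^d$, and let each sublevel set of $B$ be a union of polynomially many convex sets. Up to logarithmic factors, $B$ is attainable if and only if the following configuration does not exist. It consists of a function $f_0$, priors $\pi_0,\pi_1$, and numbers $b_0\le b_1\le n\delta$, such that $B\le b_i$ under $\pi_i$, $g^*\ge f_0^*+\delta$ under $\pi_1$, and*

$$\mathbb E_{g\sim\pi_i}\big(g(x)-f_0(x)\big)^2\le\frac{\delta}{b_1}+\frac{\Delta_{f_0}(x)}{b_0}\qquad\text{for all }x\in\mathcal X,\ i=0,1.$$

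The criterion involves no algorithm and no sequential interaction. The bump argument is the case in which $\pi_0$ is the point mass at $f_0$ and $\pi_1$ is uniform over the perturbed functions.

Since only two priors appear, compatibility of guarantees is a pairwise matter.

**Main Result 2.** *If every two of $m$ such targets are attained by a common algorithm, then one algorithm attains all of them within a factor $\widetilde O(m)$.*

The criterion can also be evaluated. For Matérn smoothness $\nu$ and growth exponent $\beta$, Shekhar and Javidi obtain the lower-bound exponent $(1-a_0)(1+d/\nu-d/\beta)$ for algorithms with worst-case exponent $a_0$.

**Main Result 3.** *Inequalities of this form describe exactly the rates attainable when $\nu$ and $\beta$ are both unknown. Above the level $1/2$, their exponent is exact when $\|f\|<M$. For kernel mixtures with $\|f\|=M$, it must be multiplied by $4\nu/(4\nu+d)$.*

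### 1.2 Related Work

*Lower Bounds.* Scarlett et al. (2017) proved the minimax lower bound for Matérn kernels. Ma and Scarlett (2026) showed that $\sqrt{n\gamma_n}$, with $\gamma_n$ the maximum information gain, is nearly minimax for general kernels. For general classes, minimax regret is governed by the decision-estimation coefficient (Foster et al., 2021, 2023; Chen et al., 2024). When $B$ is constant, our criterion is a variant of that coefficient, and we claim no novelty in that case.

*Beyond minimax analysis.* Graves and Lai (1997) determined asymptotic logarithmic regret. Wagenmaker and Foster (2023) attain it in finite time, with additional terms for learning the optimal allocation. Particular gap-dependent bounds appear in Kleinberg et al. (2019), Wagenmaker et al. (2021) and Potfer and Perchet (2026).

Exact trade-offs are known for budgets depending on the best of finitely many arms (Lattimore, 2015) and on a Hölder exponent (Hadiji, 2019). Locatelli and Carpentier (2018) and Liu and Singh (2023) prove lower bounds for adaptation. The necessity half of our Proposition 1 is of the same type. Foster et al. (2015) study attainability of general adaptive bounds under full information. We know of no earlier criterion of this generality for bandit feedback.

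*Upper Bounds.* Our subroutine draws on approachability (Blackwell, 1956), tests between convex hypotheses (Goldenshluger et al., 2015), and exploration by optimization (Lattimore and György, 2021; Foster et al., 2022). Grouping models into convex sets also appears in Liu et al. (2025). The new step is a reduction of an arbitrary system of budgets to $O(\log^2n)$ contests between two budget levels.

## 2 Preliminaries

### 2.1 Definitions

Throughout, $n\ge2$, $\mathcal X$ is a compact metric space, and $\mathcal F\subset C(\mathcal X)$. A *net* is a finite set $\mathcal Z\subset\mathcal X$ with $\max_{\mathcal Z}f\ge f^*-1/n$ for all $f\in\mathcal F$. We fix one.

**Definition 1 (Target and price).** A *target* is a function $B:\mathcal F\to[\sqrt n,\infty]$. Its *price* is

$$P_n(B)=\max\Big\{1,\ \inf_{\mathcal A}\sup_{f\in\mathcal F}\frac{R_n(\mathcal A,f)}{B(f)}\Big\}.$$

Algorithms may randomize and may depend on $n$ and $B$. The value $B(f)=\infty$ means that nothing is required at $f$.

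**Definition 2 (Piecewise convexity).** A target is *$(N,\rho)$-convex*, with $\rho\ge1$, if for every $b<\infty$ there are at most $N$ closed convex subsets of $\mathcal F$ whose union contains $\{B\le b\}$ and is contained in $\{B\le\rho b\}$.

**Lemma 1.** *Let $\Psi$ be a continuous functional on the nonnegative elements of $C(\mathcal X)$, with convex sublevel sets. If $B(f)\le\Psi(\Delta_f+c)\le\rho B(f)$ for all $f\in\mathcal F$ and $c\in[0,1/n]$, then $B$ is $(|\mathcal Z|,\rho)$-convex.*

*Proof.* For $z\in\mathcal Z$, the function $\Delta_f^z=f(z)+1/n-f$ is affine in $f$. It is nonnegative for at least one $z$. Whenever it is nonnegative, it equals $\Delta_f+c$ with $c\in[0,1/n]$. Take the sets $\{f:\Delta_f^z\ge0,\ \Psi(\Delta_f^z)\le\rho b\}$. ∎

The following targets are piecewise convex, with $\rho$ independent of $n$.

- *Model selection.* For closed convex classes $\mathcal F_1,\dots,\mathcal F_m$, the target $\min\{b_k:f\in\mathcal F_k\}$ is $(m,1)$-convex. More generally, a minimum of $m$ targets that are $(N,\rho)$-convex is $(mN,\rho)$-convex.
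- *Gap integrals.* Lemma 1 applies to $b+\int(\epsilon+\Delta_f)^{-s}\,dx$ for $b\ge\sqrt n$, $\epsilon\ge1/n$ and fixed $s>0$.
- *Packing sums.* Let $\epsilon_k=2^k\epsilon$, fix $\xi>0$, and let $\mathcal Q_k$ be a grid of cubes of side $\epsilon_k^{1/\xi}$. Let $m_k$ count the cubes meeting $\{\Delta_f\le\epsilon_k\}$. The sum $\sum_k m_k/\epsilon_k$ has the form of the upper complexity of Shekhar and Javidi. Consider the convex functional $\sum_k\epsilon_k^{-1}\sum_{Q\in\mathcal Q_k}(3-\inf_Q\Delta/\epsilon_k)_+$. At $\Delta=\Delta_f+c$, its inner sum lies between $m_k$ and $Cm_{k+2}$. So Lemma 1 applies to $b+\sum_km_k/\epsilon_k$.

Taking $b=\sqrt n+n\epsilon$ and minimizing over dyadic $\epsilon$ gives the usual zooming bounds.

*Notation.* For a distribution $p$ on $\mathcal X$, we write $p(f)=\int f\,dp$, and $\|\cdot\|_p$ is the $L^2(p)$ norm. The symbol $\widetilde O$ hides powers of $\log n$.

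### 2.2 Problem Statement

**Assumption 1.** $\mathcal F$ is convex and compact in $C(\mathcal X)$, and $\|f\|_\infty\le1$ on $\mathcal F$.

**Assumption 2a.** The noise variables are i.i.d. $N(0,\sigma^2)$, with $0<\sigma\le1$.

**Assumption 2b.** Given the past and the current query, $\mathbb Ee^{s\eta_t}\le e^{s^2/2}$ for all real $s$.

The normalizations can be arranged by rescaling. The RKHS ball of any continuous kernel is convex and compact. If the kernel is Hölder continuous on $[0,1]^d$, a grid gives $\log|\mathcal Z|=O(\log n)$.

Assumptions 1 and 2a are in force throughout. Theorem 2 needs only Assumptions 1 and 2b.

**Problem Statement 1.** Determine $P_n(B)$, up to logarithmic factors, for every piecewise convex target.

## 3 Lower Bounds

### 3.1 Overview of the argument

For any functions $f_0$ and $g$,

$$\sum_{s\le t}\Delta_g(x_s)=t(g^*-f_0^*)+\sum_{s\le t}\Delta_{f_0}(x_s)-\sum_{s\le t}(g-f_0)(x_s).\tag{1}$$

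Until the queries distinguish $g$ from $f_0$, the last sum is $O(\sqrt n)$. During that period, regret depends on $g$ essentially only through $g^*$.

An undetected instance thus imposes two kinds of limit. A high maximum limits the *time* the agent can wait. A small budget limits the *exploration cost* $\sum_s\Delta_{f_0}(x_s)$. We use one prior for each limit.

### 3.2 A general lower bound

**Definition 3 (Conflict).** A *conflict* for $B$ consists of $f_0\in\mathcal F$, finitely supported distributions $\pi_0,\pi_1$ on $\mathcal F$, and numbers $0<b_0\le b_1\le n\delta$ such that:

- **(C1)** $B(g)\le b_i$ on the support of $\pi_i$, for $i=0,1$;
- **(C2)** $g^*\ge f_0^*+\delta$ on the support of $\pi_1$;
- **(C3)** $\mathbb E_{\pi_i}(g(x)-f_0(x))^2\le\delta/b_1+\Delta_{f_0}(x)/b_0$ for all $x$ and $i=0,1$.

The *conflict index* $\Lambda_n(B)$ is the supremum of the $\lambda\ge1$ for which $\lambda B$ has a conflict. It equals $1$ if there is no such $\lambda$. It is finite because $\delta\le2$.

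**Theorem 1.** *Let $c_\sigma=\sigma^2/2560$.*

*(a) Suppose (C2) and (C3) hold with $\sqrt n/c_\sigma\le b_0\le b_1\le n\delta$. Then every algorithm has $R_n(\mathcal A,g)>c_\sigma b_i$ for some $i\in\{0,1\}$ and some $g$ in the support of $\pi_i$.*

*(b) Every target satisfies $P_n(B)\ge c_\sigma\Lambda_n(B)$.*

## 4 Instance-Dependent Upper Bound

Our main theorem is the converse.

**Theorem 2.** *There is a universal constant $C$ such that, for every $(N,\rho)$-convex target $B$, some algorithm satisfies*

$$R_n(\mathcal A,f)\le C\rho\,\log^2(n)\,\log(nN|\mathcal Z|)\;\Lambda_n(B)\,B(f)\qquad\text{for all }f\in\mathcal F.$$

When $N$ and $|\mathcal Z|$ are polynomial in $n$ and $\rho$ is bounded, Theorems 1 and 2 determine $P_n(B)$ within a factor $O(\log^3n)$.

### 4.1 Proposed Algorithm

The target $B'=2\Lambda_n(B)B$ has no conflict. The *levels* are the numbers $b=2^k\sqrt n\le4n$, $k\ge0$. For each level, fix at most $N$ nonempty closed convex *pieces* whose union $\mathcal U_b$ satisfies

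$$\{B'\le b/\rho\}\subset\mathcal U_b\subset\{B'\le b\}.$$

The algorithm maintains a set of live levels, a distribution $\hat p$, and a lower bound $\ell$ on $\hat p(f)$.

**Definition 4 (`Duel`).** The inputs are levels $b_0\le b_1$, an integer $T\le n$, and the current $(\hat p,\ell)$. Put $\delta=b_1/T$. The subroutine tests two families of convex sets:

- $\mathcal J_0$ consists of the pieces of $\mathcal U_{b_0}$;
- $\mathcal J_1$ consists of the nonempty sets $\{g\in\mathcal G:g(z)\ge\ell+2\delta\}$, where $\mathcal G$ is a piece of $\mathcal U_{b_1}$ and $z\in\mathcal Z$.

It queries by the rule of Appendix B until it *rejects* one family, or *times out* after $2LT$ rounds. Here $L=\lceil C_0\log(nN|\mathcal Z|)\rceil$ for a large universal $C_0$. An empty family is rejected immediately.

**Algorithm 1.** Start with all levels live, $\ell=-1$, and any point mass $\hat p$. Halt whenever $n$ queries have been made.

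1. For each stage $T=1,2,4,\dots$ with $T\le n$, and each live level $b_1$ in turn, repeat the following until $b_1$ is deleted, $\mathcal J_1$ is rejected, or four timeouts have occurred:
   - Run `Duel` with $b_0$ equal to the smallest live level.
   - If $\mathcal J_0$ is rejected, delete $b_0$.
   - After a timeout, replace $\hat p$ by the empirical distribution of that duel's queries, and increase $\ell$ by $\delta/2$.
2. Draw the remaining queries from $\hat p$.

*Outline.* Relative to $\ell$, each duel spends only $L$ times the smallest live budget. It removes that budget, or lowers the possible maximum at level $b_1$, or finds a better distribution. The absence of conflicts guarantees that one of these outcomes can be reached at that cost.

### 4.2 Consequences for every kernel

**Corollary 1 (Pairwise principle).** *If $B_1,\dots,B_m$ are $(N,\rho)$-convex, then*

$$P_n\big(\min_kB_k\big)\le C\sigma^{-2}m\rho\,\log^2(n)\log(nmN|\mathcal Z|)\,\max_{k,l}P_n\big(\min\{B_k,B_l\}\big).$$

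Some power of $m$ is necessary. With $m\le n$ independent arms, let $B_k$ be $\sqrt n$ when arm $k$ is optimal and $\infty$ otherwise. Each pair has bounded price, while the minimum has price of order $\sqrt m$.

Next we determine the best regret at one instance under a worst-case budget $W$. Let $\mathcal C_n(f,W)$ be the supremum of the $b\in(0,W]$ for which there are $\delta\ge W/n$ and a finitely supported $\pi$ on $\{g\in\mathcal F:g^*\ge f^*+\delta\}$ with

$$\mathbb E_\pi(g(x)-f(x))^2\le\delta/W+\Delta_f(x)/b\qquad\text{for all }x.\tag{2}$$

Set $\mathcal C_n(f,W)=0$ if no such $b$ exists.

**Corollary 2.** *Let $\log|\mathcal Z|=O(\log n)$ and $f\in\mathcal F$. Let $W$ be at least $\sqrt n$ and at least the minimax regret of $\mathcal F$.*

*(a) Every algorithm with worst-case regret at most $c_\sigma W$ has $R_n(\mathcal A,f)\ge c_\sigma\mathcal C_n(f,W)-\sqrt n$.*

*(b) Some algorithm, depending on $f$, has worst-case regret $\widetilde O(W)$ and regret $\widetilde O(\mathcal C_n(f,W)+\sqrt n)$ at $f$.*

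### 4.3 Matérn kernels under a growth condition

Let $\mathcal X=[0,1]^d$, and let $\mathcal H_\nu(M)$ be the ball for the Matérn kernel $K_\nu$, with $M\le1$. Let $\mathcal G(\nu,\beta)$ consist of its elements that satisfy $\Delta_f(x)\ge\underline c\|x-x^*\|^\beta$ on $\mathcal X$ for a maximizer $x^*$. Put $\mathcal G(\nu,\infty)=\mathcal H_\nu(M)$.

**Proposition 1.** *Fix triples $(\nu_k,\beta_k,a_k)$, $k\le m$, with $\min_k\beta_k>\max_k\nu_k$ and $a_k\in[1/2,1)$. Let $\underline c>0$ be small enough. One algorithm has regret $\widetilde O(n^{a_k})$ uniformly on $\mathcal G(\nu_k,\beta_k)$, for all $k$ simultaneously, if and only if*

$$a_k\ge(1-a_l)\Big(1+\frac d{\nu_l}-\frac d{\min\{\beta_k,\beta_l\}}\Big)\qquad\text{for all }k,l.\tag{3}$$

*Remark 1.* The case $k=l$ is the zooming rate $a\ge(1+\zeta)/(2+\zeta)$, where $\zeta=d/\nu-d/\beta$. The case $\beta_l=\infty$ is the exponent of Shekhar and Javidi. When every $\beta_k$ is infinite, (3) has the form of Hadiji's frontier.

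The lower complexity of Shekhar and Javidi degenerates when $\|f\|=M$, because no norm is left for a bump. Corollary 2 still applies there.

**Proposition 2.** *Let $f\in\mathcal H_\nu(M)$ have an interior maximizer $x^*$, with $\Delta_f(x)\asymp\|x-x^*\|^\beta$ on $\mathcal X$ and $\nu<\beta<\infty$. Fix $a_0\in[\frac{\nu+d}{2\nu+d},1)$ and put $\alpha_0=(1-a_0)(1+d/\nu-d/\beta)$. Let $\alpha(f)$ be the infimum of the $\alpha\ge1/2$ for which some algorithm has worst-case regret $\widetilde O(n^{a_0})$ and regret $\widetilde O(n^\alpha)$ at $f$.*

*(i) If $\|f\|<M$, then $\alpha(f)=\max\{1/2,\alpha_0\}$.*

*(ii) Suppose $\|f\|=M$ and $f=\int K_\nu(\cdot,z)\,\mu(dz)$, for a finite signed measure $\mu$ on $\mathcal X$ that is not concentrated at $x^*$. Then*

$$\alpha(f)=\max\Big\{\frac12,\ \frac{4\nu}{4\nu+d}\,\alpha_0\Big\}.$$

For example, take $d=1$, $\nu=1/2$, $a_0=3/4$, and a concave parabola with an interior maximum. The exponent drops from $5/8$ to $1/2$ when the norm bound is exact. Queries far from the optimum verify that the norm is already used up, and this excludes narrow bumps near the optimum.

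## 5 Conclusion

For piecewise convex targets above $\sqrt n$, a two-prior perturbation argument decides attainability up to logarithmic factors. An upper bound can therefore be proved by excluding a second-moment configuration.

Two limitations suggest further work.

- The upper bound does not cover budgets below $\sqrt n$, or targets that need exponentially many convex pieces. In particular, we have not shown that packing sums over *annuli* are piecewise convex.
- Algorithm 1 solves a saddle-point problem in each round. We make no claim of computational efficiency.

## Appendix A. Proof of Theorem 1

**Part (a).** Put $\theta=\sigma^2/128=20c_\sigma$ and $c(x)=\delta/b_1+\Delta_{f_0}(x)/b_0$. Then $1/n\le c(x)\le4/b_0\le\theta$.

Let $\tau$ be the first time at which $\sum_{s\le\tau}c(x_s)\ge\theta$. Then $\tau\le n$, and this sum is at most $2\theta$. By (C3), the quantity $I_g=\sum_{s\le\tau}(g-f_0)^2(x_s)$ has $\pi_i$-average at most $2\theta$ on every history.

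Consider two laws for the pair consisting of $g\sim\pi_i$ and the history up to $\tau$. Under $Q_i$ the history is generated by $f_0$, and under $Q_i'$ it is generated by $g$. The chain rule gives

$$\mathrm{KL}(Q_i,Q_i')=\mathbb E_{Q_i}I_g/(2\sigma^2)\le1/128.$$

By Pinsker's inequality, their total variation distance is at most $1/16$.

At least one of the events

$$E_0=\Big\{\sum_{s\le\tau}\Delta_{f_0}(x_s)\ge\theta b_0/2\Big\},\qquad E_1=\{\tau\delta\ge\theta b_1/2\}$$

always occurs. Choose $i$ such that $E_i$ has probability at least $1/2$ under $f_0$. We bound the terms of (1) at $t=\tau$ under $Q_i$.

- With probability at least $15/16$ we have $I_g\le1$. The last sum in (1) is then at most $\sqrt n$, by Cauchy–Schwarz.
- If $i=1$, the first term is at least $\tau\delta$, by (C2).
- If $i=0$, apply (C3) at a maximiz of $f_0$. With probability at least $15/16$, $g^*-f_0^*\ge-4\sqrt{\delta/b_1}$. Since $\tau\delta/b_1\le1$, the first term is then at least $-4\sqrt n$.

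Hence, with $Q_i$-probability at least $3/8$,

$$\sum_{s\le\tau}\Delta_g(x_s)\ge\theta b_i/2-5\sqrt n\ge\theta b_i/4.$$

This event has $Q_i'$-probability greater than $1/4$. Gaps are nonnegative, so $\mathbb E_{\pi_i}R_n(\mathcal A,g)>\theta b_i/16>c_\sigma b_i$.

**Part (b).** Suppose $\lambda B$ has a conflict. If $\lambda\ge1/c_\sigma$, part (a) and (C1) give $P_n(B)\ge c_\sigma\lambda$. Otherwise $P_n(B)\ge1>c_\sigma\lambda$. ∎

## Appendix B. Proof of Theorem 2

We use two standard facts.

**(M)** Consider a family of continuous concave functions on a compact convex set. If at each point some member is negative, then some finite convex combination is negative everywhere. To see this, pass to a finite subfamily by compactness and apply the minimax theorem (Sion, 1958).

**(E)** Let $\xi=A(x)+V(x)\eta$, where $|A|\le2\gamma$ and $|V|\le\gamma\le1/3$ pointwise. Under Assumption 2b,

$$\mathbb Ee^\xi\le1+\mathbb EA+6\,\mathbb E\gamma^2.$$

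Indeed, $\mathbb E[e^\xi\mid x]\le e^u$ with $u=A+V^2/2$ and $|u|\le13\gamma/6\le1$. Now use $e^u\le1+u+u^2$.

### B.1 The sampling rule

Fix a duel in which both families are nonempty. Write their members as $\mathcal G_j$, with disjoint index sets $\mathcal J_0,\mathcal J_1$. Put $v_0=\ell$ and $v_1=\ell+\delta$. Both lie in $[-1,1]$, because $\ell\ge-1$ and $\mathcal J_1$ is nonempty. Let

$$\mathcal D=\{f_0\in\mathcal F:\hat p(f_0)\ge\ell\}.$$

If $\mathcal D$ is empty, the algorithm plays a fixed point until the end. This will happen only on a failure event.

The next lemma is the only place where the absence of conflicts is used.

**Lemma 2.** *For $f_0\in\mathcal D$ and distributions $q_i$ on $\mathcal J_i$, there is a finitely supported $p$ with*

$$\max_{i=0,1}\frac{v_i-p(f_0)}{b_i}<\frac1n+\sum_{i=0,1}\sum_{j\in\mathcal J_i}q_i(j)\min_{g\in\mathcal G_j}\|f_0-g\|_p^2.$$

*Proof.* Choose any $g_j\in\mathcal G_j$, and define

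$$I(x)=\sum_{i}\sum_{j\in\mathcal J_i}q_i(j)(g_j(x)-f_0(x))^2,\qquad c(x)=\max_i\frac{v_i-f_0(x)}{b_i}.$$

We claim that $I(x)\ge c(x)$ for some $x$. If $f_0^*\ge v_1$, this holds at a maximizer of $f_0$, where $c\le0$.

Otherwise $\ell\le f_0^*<\ell+\delta$. Let $\pi_i$ be the law of $g_j$ for $j\sim q_i$. These priors satisfy (C1) for $B'$ and (C2), and $b_0\le b_1\le n\delta$. Since $B'$ has no conflict, (C3) fails at some $x$. At this point,

$$I(x)>\delta/b_1+\Delta_{f_0}(x)/b_0\ge c(x),$$

where the last step uses $f_0^*\ge\ell$ and $b_0\le b_1$. This proves the claim.

For each $x$, the quantity $c(x)-I(x)-1/n$ is continuous and concave in $(g_j)\in\prod_j\mathcal G_j$. Fact (M) gives the required $p$. ∎

A *move* $\mathsf m$ consists of some $f_0\in\mathcal D$, a finitely supported $p$, and minimizers $g_j\in\mathcal G_j$ of $\|f_0-g\|_p$. Put $h_j=f_0-g_j$ and $\kappa=1/72$. To play the move, draw $x\sim p$, observe $y$, and record the scores

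$$s_j=\kappa h_j(x)\Big(y-\frac{f_0(x)+g_j(x)}2\Big).$$

If the true function $f$ lies in $\mathcal G_j$, then $\langle h_j,f-g_j\rangle_p\le0$ by convexity. Hence $\mathbb Es_j\le-\kappa\|h_j\|_p^2/2$. Fact (E) with $\gamma=\kappa|h_j|$ gives

$$\mathbb Ee^{s_j}\le1\qquad\text{for every move, whenever }f\in\mathcal G_j.\tag{4}$$

For $\omega=(i,j,k)\in\Omega=\{0,1\}\times\mathcal J_0\times\mathcal J_1$, put

$$\xi_\omega=\frac\kappa4\cdot\frac{v_i-y}{b_i}-s_j-s_k.$$

Apply (E) with $\gamma=\kappa(n^{-1/2}+|h_j|+|h_k|)$, using $b_i\ge\sqrt n$ and $18\kappa^2=\kappa/4$. For every true function $f\in\mathcal F$, this gives $\mathbb E_fe^{\xi_\omega}\le1+\Phi_\omega(\mathsf m,f)$, where

$$\Phi_\omega(\mathsf m,f)=\mathbb E_f\xi_\omega+\frac\kappa4\Big(\frac1n+\|h_j\|_p^2+\|h_k\|_p^2\Big).$$

The function $\Phi_\omega(\mathsf m,\cdot)$ is affine and continuous, because $\xi_\omega$ is affine in $y$.

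**Lemma 3.** *For every distribution $q$ on $\Omega$, there is a finitely supported random move such that $\mathbb E_{\mathsf m}\sum_\omega q(\omega)\Phi_\omega(\mathsf m,f)<1/n$ for all $f\in\mathcal D$.*

*Proof.* Given $f\in\mathcal D$, take $f_0=f$. Take $p$ from Lemma 2, with $q_0,q_1$ the marginals of $q$ on $\mathcal J_0,\mathcal J_1$. For this move, $\mathbb E_fs_j=\kappa\|h_j\|_p^2/2$. Therefore

$$\Phi_\omega(\mathsf m,f)=\frac\kappa4\Big(\frac{v_i-p(f)}{b_i}+\frac1n-\|h_j\|_p^2-\|h_k\|_p^2\Big).$$

By Lemma 2, the $q$-average is less than $\kappa/(2n)<1/n$. Apply (M) on $\mathcal D$. ∎

We can now complete Definition 4. Let $S_j(t)$ and $X_\omega(t)$ be the sums of $s_j$ and $\xi_\omega$ over the first $t$ rounds of the duel.

- In round $t$, play the random move of Lemma 3 for $q(\omega)\propto e^{X_\omega(t-1)}$.
- Reject $\mathcal J_i$ as soon as $\min_{j\in\mathcal J_i}S_j(t)\ge3\log n$. If both families qualify, reject $\mathcal J_0$.

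The inequality in Lemma 3 is strict and $\mathcal D$ is compact, so each random move also works for nearby $q$. Finitely many therefore suffice for all $q$, and no measurability issue arises.

### B.2 Analysis of one duel

**Lemma 4.** *Suppose $\hat p(f)\ge\ell$ when a duel begins. With conditional probability at least $1-4n^{-3}$:*

*(a) a family is rejected only if none of its sets contains $f$;*

*(b) if the duel lasts $t\le n$ rounds, then $\sum_{s\le t}(v_i-f(x_s))\le Lb_i$ for $i=0,1$.*

*Proof.* We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $u$ with probability at most $1/u$.

If $f\in\mathcal G_j$, then $e^{S_j(t)}$ is a supermartingale by (4). Each family is thus wrongly rejected with probability at most $n^{-3}$. This proves (a).

By Lemma 3, $(1+1/n)^{-t}\sum_\omega e^{X_\omega(t)}$ is also a supermartingale. Outside an event of probability $n^{-3}$,

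$$X_\omega(t)\le1+\log(|\Omega|n^3)\qquad\text{for all }\omega\text{ and }t\le n.$$

Outside one more such event, $\sum_{s\le t}\eta_s\le\sqrt{6n\log n}$ for all $t\le n$.

If neither family has been rejected after round $t$, choose $j\in\mathcal J_0$ and $k\in\mathcal J_1$ with $S_j(t),S_k(t)<3\log n$. Taking $\omega=(i,j,k)$ gives

$$\sum_{s\le t}(v_i-f(x_s))\le\frac{4b_i}\kappa\big(1+\log(|\Omega|n^9)\big)+\sqrt{6n\log n}.$$

The last round of the duel adds at most $2$. Since $|\Omega|\le2N^2|\mathcal Z|$ and $b_i\ge\sqrt n$, part (b) follows for large $C_0$. ∎

### B.3 Concluding Theorem 2

If $\rho B'(f)>2n$, the bound is trivial. Otherwise let $b^\star$ be the least level that is at least $\rho B'(f)$. Then $f\in\mathcal U_{b^\star}$ and $b^\star\le2\rho B'(f)$.

Each level is deleted at most once. Each pair $(T,b_1)$ accounts for at most four other duels. So there are $O(\log^2n)$ duels in total.

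If Lemma 4(b) holds for a duel that times out, the new distribution satisfies

$$\hat p(f)\ge v_1-\frac{Lb_1}{2LT}=\ell+\delta/2.$$

The hypothesis of Lemma 4 is therefore preserved. By induction, its conclusions hold for all duels, except with probability $O(n^{-3}\log^2n)$. The exceptional event contributes $O(1)$ to the expected regret, and we work outside it.

By Lemma 4(a), level $b^\star$ is never deleted. Hence $b_0\le b^\star$ in every duel.

We claim that, throughout stage $T$,

$$f^*\le\ell+4b^\star/T+1/n.\tag{5}$$

This holds for $T=1$, and $\ell$ never decreases. Suppose it holds in stage $T$, and consider how the loop for $b_1=b^\star$ ends.

- If $\mathcal J_1$ is rejected, then $f(z)<\ell+2b^\star/T$ for every $z\in\mathcal Z$.
- If four timeouts occur, then $\ell$ has increased by $2b^\star/T$.

In both cases $f^*\le\ell+2b^\star/T+1/n$, which is (5) for the next stage.

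By (5) and Lemma 4(b), a duel of length $t\le2LT$ has regret

$$t(f^*-\ell)+\sum_{s\le t}(\ell-f(x_s))\le8Lb^\star+t/n+Lb_0\le10Lb^\star.$$

The last stage has $T>n/2$, so sampling from $\hat p$ afterwards costs at most $4b^\star+1$ in expectation. The total is $O(Lb^\star\log^2n)$. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** Let $B=\min_kB_k$, and suppose $\lambda B$ has a conflict with $\lambda\ge m$. For each $i$, some event $\{B=B_{k_i}\}$ has $\pi_i$-probability at least $1/m$. Condition $\pi_i$ on this event, and divide $b_0,b_1$ by $m$. The result is a conflict for $(\lambda/m)\min\{B_{k_0},B_{k_1}\}$. Thus

$$\Lambda_n(B)\le m\max_{k,l}\Lambda_n(\min\{B_k,B_l\}).$$

Apply Theorem 2 to $B$ and Theorem 1 to the pairs. ∎

**Corollary 2.** Write $\mathcal C=\mathcal C_n(f,W)$. Part (a) is trivial if $\mathcal C\le\sqrt n/c_\sigma$. Otherwise apply Theorem 1(a) with $f_0=f$, with $\pi_0$ the point mass at $f$, and with $b_1=W$ and $b_0\uparrow\mathcal C$.

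For (b), let $b=\mathcal C+\sqrt n$. If $b\ge W$, use a nearly minimax algorithm. Otherwise set $B(f)=b$ and $B=W$ elsewhere. This target is $(1,1)$-convex. By Theorem 2, it suffices to exclude a conflict for $\lambda B$ with $\lambda\ge2/c_\sigma$.

Suppose there is one. If $b_0\ge\lambda W$, Theorem 1(a) puts the minimax regret at $2W$ or more, which is impossible. So $b_0<\lambda W$, and $\pi_0$ is the point mass at $f$.

Let $r=\sqrt{\delta/b_1}$. From $\lambda\sqrt n\le b_0\le b_1\le n\delta$ we get $1/b_0\le r\le\delta/\lambda$. Condition (C3) gives

$$|f-f_0|\le r+\sqrt{\Delta_{f_0}/b_0}\le2r+\Delta_{f_0}/2.$$

It follows that $f_0^*-r\le f^*\le f_0^*+2r$ and $\Delta_{f_0}\le2\Delta_f+6r$.

On the support of $\pi_1$ we therefore have $g^*\ge f^*+\delta/2$. In particular $g\ne f$, so $b_1\ge\lambda W$ and $\delta/2\ge W/n$. Finally,

$$\mathbb E_{\pi_1}(g-f)^2\le4\Big(r^2+\frac{\Delta_{f_0}}{b_0}\Big)\le28r^2+\frac{8\Delta_f}{b_0}\le\frac{\delta/2}W+\frac{\Delta_f}b.$$

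By (2), $\mathcal C\ge b$, a contradiction. ∎

## Appendix D. Proofs for Matérn Kernels

Constants in this appendix may depend on the fixed problem parameters, but not on $n$.

### D.1 An intermediate result

The space $\mathcal H_\nu$ consists of the restrictions to $\mathcal X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland, 2005, Chapter 10). We need three consequences, for $0<s\le1$.

- **(S1)** On any cube of side $s$, a function $h\in\mathcal H_\nu$ is uniformly within $C\|h\|s^\nu$ of a polynomial of degree $\lfloor\nu\rfloor$.
- **(S2)** If $\psi\in H^{\nu+d/2}(\mathbb R^d)$, then $\|\psi((\cdot-z)/s)\|\le C_\psi s^{-\nu}$.
- **(S3)** A smooth compactly supported function times $\|x\|^\beta$ belongs to $H^{\nu+d/2}(\mathbb R^d)$ when $\beta>\nu$.

For (S1), split the Fourier transform of an extension of $h$ at frequency $1/s$. Cauchy–Schwarz bounds both the high-frequency part and the Taylor remainder of the low-frequency part by $C\|h\|s^\nu$. Fact (S2) is a change of variables. Fact (S3) follows from the Fourier decay $O(\|\xi\|^{-\beta-d})$.

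**Lemma 5.** *Let $\nu<\beta\le\infty$ and $\zeta=d/\nu-d/\beta$. Let $w:\mathcal X\to[\delta,\infty)$ be continuous, with $\operatorname{diam}\{w\le t\}\le Ct^{1/\beta}$ for $t\ge\delta>0$. Let $h$ be a random function with $\|h\|\le H$ in $\mathcal H_\nu$, with $\max_x|h(x)|/w(x)\ge1/2$ almost surely, and with $\mathbb Eh^2\le w/b$ pointwise. Then*

$$b\le C\big(\delta^{-1}+H^{d/\nu}\delta^{-1-\zeta}\big).$$

*Proof.* Let $D$ be the dimension of the polynomial space in (S1). Every nonempty compact set $S$ contains at most $D$ points $z_i$ such that $\sup_S|P|\le\sum_i|P(z_i)|$ for all these polynomials. Such points form a barycentric spanner (Awerbuch and Kleinberg, 2008).

For $t=2^k\delta$, $k\ge0$, cover $\{w\le t\}$ by cubes of side $\min\{1,c(t/H)^{1/\nu}\}$. Choose a spanner in the part of $\{w\le t\}$ inside each cube, and let $S_t$ be their union. Then $|S_t|\le C(1+H^{d/\nu}t^{-\zeta})$.

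Almost surely there are $t$ and $x$ with $w(x)\le t$ and $|h(x)|\ge t/4$. If $c$ is small, (S1) shows that the values of $|h|$ at the spanner points of that cube sum to at least $t/8$. Hence

$$\frac1{64D}\le\mathbb E\sum_tt^{-2}\sum_{z\in S_t}h(z)^2\le\sum_t\frac{|S_t|}{tb}.$$

Summing the geometric series proves the lemma. ∎

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|u\|\le1/2$ and $0$ for $\|u\|\ge1$.

### D.2 Proof of Proposition 1

Let $\mathcal F$ be the convex hull of the balls $\mathcal H_{\nu_k}(M)$.

**Sufficiency.** For finite $\beta_k$, let $\mathcal G_k'$ be the union of the closed convex sets

$$\{f\in\mathcal H_{\nu_k}(M):f(z)-f(x)\ge\underline c\|x-z\|^{\beta_k}-1/n\text{ for all }x\},$$

with $z$ ranging over a grid. By uniform Hölder continuity, a grid of polynomial size ensures $\mathcal G_k'\supset\mathcal G(\nu_k,\beta_k)$. For $\beta_k=\infty$, let $\mathcal G_k'$ be the whole ball. In both cases,

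$$\operatorname{diam}\{\Delta_g\le t\}\le Ct^{1/\beta_k}\qquad\text{for }g\in\mathcal G_k'\text{ and }t\ge1/n.\tag{6}$$

Set $B(f)=\min\{n^{a_k}:f\in\mathcal G_k'\}$. By Theorem 2, it suffices to show $\Lambda_n(B)=O(\log n)$.

Suppose $\lambda B$ has a conflict. Partition each support by the index attaining $B(g)$ and by the dyadic range of $\max\{\delta,g^*-f_0^*\}\in[\delta,2]$. There are at most $m'=O(\log n)$ cells. Condition each prior on its heaviest cell.

Now $\pi_0$ is supported on some $\mathcal G_k'$ and $\pi_1$ on some $\mathcal G_l'$, with dyadic ranges $[\delta_i,2\delta_i]$ and $\delta_i\ge\delta$. With $\lambda'=\lambda/m'$ and $b=b_0/m'$, we have

$$b\ge\lambda'n^{a_k},\qquad\delta\ge n^{\max\{a_k,a_l\}-1},\qquad b\delta\ge\lambda'^2.$$

If $\delta_0>\delta_1$, replace $(\pi_1,l,\delta_1)$ by $(\pi_0,k,\delta_0)$. Then $g^*\le f_0^*+2\delta_1$ on both supports, and $g^*\ge f_0^*+\delta_1$ on the support of $\pi_1$.

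We may assume $\lambda'\ge4$. With $w=\delta_1+\Delta_{f_0}$, condition (C3) yields

$$\mathbb E_{\pi_i}(g-f_0)^2\le w/b\le w^2/16.\tag{7}$$

Suppose $w(x),w(x')\le t$. By (7) and Chebyshev's inequality, each support contains a $g$ with $|g-f_0|\le w$ at both points. Both points are then $3t$-optimal for $g$. By (6), $\operatorname{diam}\{w\le t\}\le Ct^{1/\beta}$, where $\beta=\min\{\beta_k,\beta_l\}$.

For $g\sim\pi_1$, put $h=g-\mathbb E_{\pi_1}g$. Its norm in $\mathcal H_{\nu_l}$ is at most $2M$, and $\mathbb Eh^2\le w/b$. At a maximizer of $g$ we have $g-f_0\ge w$, while (7) gives $|\mathbb E_{\pi_1}g-f_0|\le w/4$. So $h\ge w/2$ there. Lemma 5 and (3) give

$$\lambda'n^{a_k}\le b\le Cn^{(1-a_l)(1+d/\nu_l-d/\beta)}\le Cn^{a_k}.$$

Thus $\lambda=O(\log n)$.

**Necessity.** It suffices to treat $a_k\le a_l$, since the other inequalities follow from the case $k=l$. Put $\beta=\min\{\beta_k,\beta_l\}$. If this is infinite, use an arbitrary finite $\beta>\max_j\nu_j$ and let it tend to infinity at the end.

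Place the origin at the center of the cube. For small $\epsilon>0$, set $r=\epsilon^{1/\beta}$, $s=\epsilon^{1/\nu_l}$ and $\psi(u)=\chi(u)(1-\|u\|^\beta)$. Choose $J\asymp(r/s)^d$ disjoint balls of radius $s$, with centers $z_j$, inside $\{2r\le\|x\|\le3r\}$. Define

$$f_0(x)=A\Big[\epsilon\,\psi\Big(\frac xr\Big)-\|x\|^\beta\Big(1-\chi\Big(\frac x{8r}\Big)\Big)\Big],\qquad g_j(x)=f_0(x)+2A\epsilon\,\psi\Big(\frac{x-z_j}s\Big).$$

By (S2) and (S3), a small constant $A$ ensures $f_0\in\mathcal H_{\nu_k}(M)$ and $g_j\in\mathcal H_{\nu_l}(M)$.

Put $\delta=A\epsilon$. The function $f_0$ vanishes on $\{r\le\|x\|\le4r\}$ and has maximum $\delta$ at $0$. The function $g_j$ has maximum $2\delta$ at $z_j$.

Each of these functions satisfies $\Delta(x)\ge A\,11^{-\beta}\|x-x^*\|^\beta$. On its highest bump, this follows from $1-\psi(u)\ge\|u\|^\beta$ and $s\le r$. Elsewhere in $\{\|x\|\le8r\}$, use $\Delta\ge Ar^\beta$. Outside that ball, use $\Delta\ge A\|x\|^\beta$. So for small $\underline c$, we have $f_0\in\mathcal G(\nu_k,\beta_k)$ and $g_j\in\mathcal G(\nu_l,\beta_l)$.

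Let $\pi_0$ be the point mass at $f_0$, and let $\pi_1$ be uniform on the $g_j$. Then $\mathbb E_{\pi_1}(g-f_0)^2\le(4\delta/J)\Delta_{f_0}$. Hence (C3) holds whenever

$$b_0\le J/(4\delta)\asymp\delta^{-(1+d/\nu_l-d/\beta)}.$$

If (3) fails, take a small $\gamma>0$ and set $b_0=n^{a_k+\gamma}$, $b_1=n^{a_l+\gamma}$ and $\delta=b_1/n$. For large $n$, Theorem 1(a) contradicts one of the two guarantees. ∎

### D.3 Proof of Proposition 2

Let $\zeta=d/\nu-d/\beta$.

**Upper bounds.** Take $W=n^{a_0}\log^5n$. For large $n$ this exceeds the minimax regret, by D.2 applied to the single class $\mathcal G(\nu,\infty)$. By Corollary 2(b), it suffices to bound any $b$ satisfying (2).

Put $h=g-f$ and $w=\delta+\Delta_f$. Then $\mathbb Eh^2\le w/b$, and $h\ge w$ at a maximizer of $g$. Lemma 5 with $H=2M$ gives $b\le C\delta^{-1-\zeta}\le Cn^{\alpha_0}$. This proves the upper bound in (i).

In case (ii), $\|f+h\|\le\|f\|$ implies

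$$\|h\|^2\le-2\langle f,h\rangle=-2\int h\,d\mu.$$

Since $w\le4$, we have $\mathbb E(\int h\,d\mu)^2\le C/b$. So $\|h\|\le Cb^{-1/4}$ with probability at least $1/2$. Condition on this event and apply Lemma 5 with $b/2$ in place of $b$:

$$b\le C\big(\delta^{-1}+b^{-d/(4\nu)}\delta^{-1-\zeta}\big).$$

As $\delta^{-1}\le n^{1-a_0}\le\sqrt n$, this gives $b\le C\max\{\sqrt n,\ n^{4\nu\alpha_0/(4\nu+d)}\}$.

**Lower bounds.** We may assume that the claimed exponent exceeds $1/2$. Take $W=n^{a_0+\gamma}$, for small $\gamma>0$, and $\delta=W/n$.

For large $n$, $\mathcal X$ contains a shell around $x^*$, with radius and thickness of order $\delta^{1/\beta}$, on which $\delta\le\Delta_f\le C_1\delta$. By (S2), this shell supports

$$J\asymp H^{d/\nu}\delta^{-\zeta}$$

disjoint scaled copies $\psi_j$ of $\chi$, each of height $(C_1+1)\delta$ and norm at most $H$, provided this number tends to infinity.

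In case (i), take $H=M-\|f\|$ and $g_j=f+\psi_j$, as Shekhar and Javidi do. The uniform prior satisfies (2) with $b\asymp J/\delta\asymp\delta^{-1-\zeta}$.

In case (ii), define $H$ by $H^{4+d/\nu}=\delta^{1+\zeta}$. Then $J/\delta\asymp H^{-4}$. Moreover $J\to\infty$, because $H^{-4}\gg\sqrt n$ for small $\gamma$ and $\delta\ge n^{-1/2}$.

Keep those $j$, at least half of them, for which $|\mu|(\operatorname{supp}\psi_j)\le2|\mu|(\mathcal X)/J$. Choose a smooth $\varphi$ that vanishes near $x^*$ and has $\int\varphi\,d\mu=1$. Put

$$g_j=f+\psi_j-2H^2\varphi.$$

For large $n$,

$$\|g_j\|^2-M^2=2\int\psi_j\,d\mu-4H^2+\|\psi_j-2H^2\varphi\|^2\le-2H^2+O(H^4)<0.$$

Also $g_j^*\ge f^*+\delta$, because $\varphi$ vanishes on the shell. Since $\Delta_f$ is bounded below on the support of $\varphi$, the uniform prior satisfies

$$\mathbb E(g-f)^2\le C(\delta/J+H^4)\Delta_f.$$

So (2) holds with $b\asymp H^{-4}=\delta^{-4\nu(1+\zeta)/(4\nu+d)}$.

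In both cases $b\le W$ for large $n$, because $\alpha_0\le a_0$. Apply Corollary 2(a) and let $\gamma\downarrow0$. ∎
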